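# THE ORACLE COMPLEXITY OF WEAKLY CONVEX LOCAL PROGRAMMING BEYOND THE CONVEXITY RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ngai and Han proved that a $\rho$-weakly convex multifunction with regularity constant $m$ maps balls of radius at most $r=m/\rho$ onto convex sets. We determine how hard the associated optimization problems are on a ball of any radius $\varepsilon$ in $\mathbb R^n$, for $L$-Lipschitz data that are regular throughout the ball. Fix all parameters except $n$, with $L\ge2\rho\varepsilon$, and put $\Delta=\frac\rho2(\varepsilon-r)_+^2$. A positive accuracy $\delta\ge\Delta$ is reached with polynomially many first-order oracle calls. For $0<\delta<\Delta$, the optimal number of calls is, up to a polynomial factor in $n$,
$$\left(\frac{\varepsilon^2-(r-t)_+^2}{\varepsilon^2-(r+t)^2}\right)^{n/2},\qquad t=\sqrt{2(\Delta-\delta)/\rho}.$$
The threshold $\Delta$ is unchanged for concave functions with $\rho$-Lipschitz gradient. Every fixed accuracy below $\Delta$ is also NP-hard to reach for regular quadratic programs with linear constraints, when $L$ may depend on the instance.

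**Key words:** *convexity principle, local programming, weak convexity, oracle complexity, lower bounds*

**Mathematics Subject Classification:** *49J53, 68Q17, 90C26, 90C60*

## 1 Introduction and Preliminaries

In 2024, Ngai and Han obtained a set-valued form of Polyak's convexity principle [12, 13], following earlier work of Uderzo [17]. In finite dimensions it gives the following statement. The terms are recalled at the end of this section.

**Theorem 1.1** ([11, Theorem 3.1]). *Let $F:\mathbb R^n\rightrightarrows\mathbb R^d$ have closed graph and be $\rho$-weakly convex on $B(a,R_0)$, with $F(a)\ne\emptyset$. Suppose that*
$$\inf\{\|x^*\|:\ x^*\in D^*F(x,y)(y^*),\ \|y^*\|=1,\ y\in F(x),\ x\in B(a,R_0)\}>m>0.$$
*Then $F(B[a,\varepsilon])$ is convex whenever $\varepsilon\le m/\rho$ and $\varepsilon+\rho\varepsilon^2/(2m)<R_0$.*

The principle is applied in [11, 12, 13] to *local programming*: a regular nonconvex program behaves like a convex one when it is restricted to a small ball. We ask how far this benefit extends beyond the radius $m/\rho$. An example of a nonconvex image does not answer the question, since the problem might still be easy to solve by other means.

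Throughout, $\rho,m,L,\varepsilon$ are positive constants, and
$$r:=\frac m\rho,\qquad \Delta:=\frac\rho2(\varepsilon-r)_+^2 .$$
For $0\le t<\varepsilon-r$ and $0<\delta\le\Delta$ we put
$$R(t):=\sqrt{\varepsilon^2-(r-t)_+^2},\qquad S(t):=\sqrt{\varepsilon^2-(r+t)^2},$$
$$\Lambda(\delta):=\frac{R(t)}{S(t)}\quad\text{at}\quad t=\sqrt{2(\Delta-\delta)/\rho}.\tag{1.1}$$
Thus $\Lambda(\Delta)=1$, and $\Lambda(\delta)>1$ for $\delta<\Delta$.

Our main result, Theorem 3.1, concerns the minimization of a $\rho$-weakly convex, $L$-Lipschitz function on a ball of radius $\varepsilon$ in which all its subgradients have norm at least $m$. A fixed accuracy $\delta>\Delta$ costs $O(n)$ oracle calls. If $L\ge 2\rho\varepsilon$, a fixed accuracy $\delta\le\Delta$ costs $\Lambda(\delta)^n$ calls, up to a polynomial factor. So the convexity radius $m/\rho$ is exactly the largest radius at which every accuracy has polynomial cost.

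Section 4 carries this over to the set-valued constraints of [11]. It also identifies $\Delta$ as the sharp bound on the distance from $F(B[a,\varepsilon])$ to its convex hull, and as the threshold of NP-hardness for a class of regular quadratic programs.

Exponential lower bounds for smooth global optimization go back to Nemirovski and Yudin [10]. The classical examples are constant functions with a hidden bump, and regularity excludes them. We do use the standard device of hiding a random direction in a small spherical cap (see [8, 10]). The recent bounds for weakly convex functions in [9] and for regular constraints in [16] concern stationarity and feasibility rather than global optimality. Dymarsky [6] found the best radius of stable convexity for an individual quadratic map. To our knowledge, neither the complexity threshold $\Delta$ nor the rate (1.1) was known.

We now fix the notation. All norms are Euclidean, and $B(x,s)$, $B[x,s]$ are the open and closed balls. We take $a=0$, write $B:=B[0,\varepsilon]$, and let $e$ be the first coordinate vector. A point of $\mathbb R^n$ is written $x=x_1e+x'$ with $x'\perp e$.

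A function $f$ is *$\rho$-weakly convex* if $h=f+\frac\rho2\|\cdot\|^2$ is convex. Its Fréchet subdifferential is then $\partial f(x)=\partial h(x)-\rho x$. A multifunction $F$ is *$\rho$-weakly convex* on a convex set if, for all $x,z$ in that set and $\lambda\in[0,1]$,
$$\lambda F(x)+(1-\lambda)F(z)\subseteq F(\lambda x+(1-\lambda)z)+\tfrac\rho2\lambda(1-\lambda)\|x-z\|^2B[0,1].$$
We write $x^*\in D^*F(x,y)(y^*)$ when $(x^*,-y^*)$ is a Fréchet normal to $\operatorname{gph}F$ at $(x,y)$.

**Definition 1.2.** The class $\mathcal F_n$ consists of the $\rho$-weakly convex, $L$-Lipschitz functions $f:B\to\mathbb R$ such that
$$\|\xi\|\ge m\quad\text{for all }\xi\in\partial f(x)\tag{1.2}$$
at every $x\in B(0,\varepsilon)$. Put $f_*:=\min_Bf$. In the larger class $\mathcal F_n^+$, condition (1.2) is required only at those $x\in B(0,\varepsilon)$ where $f(x)>f_*$.

An *oracle call* at $x\in B(0,\varepsilon)$ returns $f(x)$ and $\partial f(x)$. We denote by $N_n(\delta)$ the least $N$ such that some deterministic method, for every $f\in\mathcal F_n$, makes at most $N$ adaptive calls and returns $x\in B$ with $f(x)\le f_*+\delta$. Our methods will use only one arbitrary subgradient per call.

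We need three known facts.

**(F1)** *Convex minimization* (see [5, Theorem 2.1]). Let $h$ be continuous and convex on a closed ball of $\mathbb R^n$, with oscillation at most $V$. The centre of gravity method finds a point with $h\le\min h+\gamma$ in $O(n\log(2+V/\gamma))$ calls. We call such a point a *$\gamma$-minimizer*. The queries and the output lie in the interior of the ball.

**(F2)** *Covering* (Rogers [15]). For $\kappa\ge1$, a ball of radius $\kappa s$ in $\mathbb R^n$ can be covered by $O(n^{5/2}\kappa^n)$ balls of radius $s$, with an absolute constant. Rogers treats $n\ge9$; for smaller $n$ a volume argument suffices.

**(F3)** *Caps.* Let $n\ge3$, let $u$ be uniform on the unit sphere of $e^\perp$, and let $\omega\in e^\perp$ be a unit vector. Then, for $0\le c<1$,
$$\mathbb P(\langle\omega,u\rangle\ge c)\le\tfrac12(1-c^2)^{(n-2)/2}.$$
Indeed, put $I(\sigma)=\int_0^\sigma s^{n-3}(1-s^2)^{-1/2}\,ds$. The probability equals $I(\sqrt{1-c^2})/(2I(1))$, and rescaling the variable gives $I(\sigma)\le\sigma^{n-2}I(1)$.

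Dividing $f,m,L,\delta$ by $\rho$ changes neither $r$ nor $\Lambda$. **In the lemmas and proofs of Sections 2 and 3 we therefore take $\rho=1$ and $m=r$.**

## 2 A Covering Method

We begin with the upper bound. The first lemma is a form of the usual decrease principle.

**Lemma 2.1.** *Let $f$ be continuous and weakly convex on $B[z,\sigma]$, with $\sigma>0$. Then either $\min_{B[z,\sigma]}f\le f(z)-r\sigma$, or $f$ has a subgradient of norm less than $r$ at some point of $B(z,\sigma)$.*

*Proof.* For $0<r'<r$, let $w$ minimize $f+r'\|\cdot-z\|$ on $B[z,\sigma]$. If $w$ is interior, the convex sum rule gives $\xi\in\partial f(w)$ with $\|\xi\|\le r'$. Otherwise $f(w)\le f(z)-r'\sigma$. Now let $r'\uparrow r$. □

Thus a descent from $z$ to the boundary of $B$ should reach the value
$$\Phi(z):=f(z)-r(\varepsilon-\|z\|).$$
A chain of convex programs on small balls achieves this.

**Lemma 2.2.** *Let $f\in\mathcal F_n^+$, $z\in B(0,\varepsilon)$ and $\eta>0$. One can find $x\in B(0,\varepsilon)$ with*
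$$f(x)\le\max\{f_*,\Phi(z)\}+\eta$$
*in at most $C_0n\log(2+1/\eta)$ calls, where $C_0$ depends only on $r,L,\varepsilon$.*

*Proof.* Put $k=\lceil2\varepsilon/r\rceil$, $\sigma=(\varepsilon-\|z\|)/k\le r/2$ and $z_0=z$. Suppose that $j<k$ and $\|z_j\|\le\|z\|+j\sigma$. Then $D:=B[z_j,\sigma]\subseteq B$, and $g:=f+\|\cdot-z_j\|^2$ is $1$-strongly convex on $D$. Let $p$ be its minimizer on $D$.

If $p$ is interior to $D$, then $2(z_j-p)\in\partial f(p)$ has norm less than $r$, so $f(p)=f_*$. If $p$ is on the boundary of $D$, then for all $w\in D$,
$$f(p)\le f(w)+\|w-z_j\|^2-\sigma^2\le f(w).$$
In both cases $f(p)=\min_Df$. By Lemma 2.1, $f(p)\le\max\{f_*,f(z_j)-r\sigma\}$.

Use (F1) to find a $\gamma$-minimizer $z_{j+1}$ of $g$ on $D$, with $\gamma=\eta^2/(2k^2L^2)$. Strong convexity gives $\|z_{j+1}-p\|\le\eta/(kL)$. Hence
$$f(z_{j+1})\le\max\{f_*,f(z_j)-r\sigma\}+\eta/k.$$
By induction, $x=z_k$ has the required property. □

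It remains to find a point where $\Phi$ is small. For $c\in\mathbb R^n$, define on $B$
$$H_c(x):=f(x)+\tfrac12\big(\|x-c\|^2+r^2\big)+r\|c\|-r\varepsilon .$$
This function is convex. Convexifying by a quadratic on each cell of a covering is a familiar idea in global optimization (see [1]). Here regularity will let us enlarge the cells and shrink the region to be covered.

Since $r\|x\|\le r\|c\|+\frac12(\|x-c\|^2+r^2)$, we have $H_c\ge\Phi$. Moreover, if $v$ minimizes $f$ on $B$, then
$$H_0(x)=\Phi(x)+\tfrac12(\|x\|-r)^2,\qquad H_0(v)\le f_*+\tfrac12(\varepsilon-r)^2.\tag{2.1}$$

**Lemma 2.3.** *Let $v$ minimize $f\in\mathcal F_n^+$ on $B$. Let $0<t<\varepsilon-r$ and $\delta_t:=\Delta-t^2/2$.*

(i) *If $\|v-z\|\le S(t)$ and $c=\frac t{r+t}z$, then $H_c(v)\le f_*+\delta_t$.*

(ii) *Suppose that $t<r$. Put $\mu=t/(r-t)$, and let $q$ minimize $H_0+\frac\mu2\|\cdot\|^2$ on $B$. Then $\Phi(q)\le f_*+\delta_t$ or $\|v-q\|\le R(t)$.*

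*Proof.* (i) With $\lambda=t/(r+t)$,
$$\begin{aligned}\|v-c\|^2+2r\|c\|&=\lambda\|v-z\|^2+(1-\lambda)\|v\|^2+\lambda\big(2r\|z\|-(1-\lambda)\|z\|^2\big)\\&\le\varepsilon^2-\lambda(r+t)^2+\frac{\lambda r^2}{1-\lambda}=\varepsilon^2-t^2 .\end{aligned}$$
Hence $H_c(v)\le f_*+\frac12(\varepsilon^2-t^2+r^2)-r\varepsilon=f_*+\delta_t$.

(ii) Suppose that $\Phi(q)>f_*+\delta_t$. By (2.1),
$$2\big(H_0(v)-H_0(q)\big)\le t^2-(r-\|q\|)^2.$$
The function minimized by $q$ is $\mu$-strongly convex, so
$$\begin{aligned}\mu\|v-q\|^2&\le2\big(H_0(v)-H_0(q)\big)+\mu\big(\|v\|^2-\|q\|^2\big)\\&\le t^2+\mu\varepsilon^2-\big[(r-\|q\|)^2+\mu\|q\|^2\big].\end{aligned}$$
The function $s\mapsto(r-s)^2+\mu s^2$ is smallest at $s=r/(1+\mu)=r-t$, where it equals $t^2+\mu(r-t)^2$. Therefore $\|v-q\|^2\le\varepsilon^2-(r-t)^2$. □

The margin $\eta$ in the next statement will be used in Section 4.

**Theorem 2.4.** *Let $n\ge2$ and $\delta>0$. Put $\eta=(\delta-\Delta)/3$ if $\delta>\Delta$, and $\eta=\delta/(3n^2)$ otherwise. There is a deterministic method which, for every $f\in\mathcal F_n^+$, returns $x\in B(0,\varepsilon)$ with $f(x)\le f_*+\delta-\eta$. Its number of calls is at most*
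$$C_0\,n\log\Big(2+\frac1{\delta-\Delta}\Big)\quad\text{if }\delta>\Delta,\qquad C\,n^{7/2}(\log n)\,\Lambda(\delta)^n\quad\text{if }\delta\le\Delta.$$
*Here $C_0$ depends only on $\rho,m,L,\varepsilon$, and $C$ depends only on these and on $\delta$.*

*Proof.* If $\varepsilon<r$, replace $r$ by $\varepsilon$. This enlarges the class and keeps $\Delta=0$. So assume that $\varepsilon\ge r$. By Lemma 2.2, it suffices to find $z\in B(0,\varepsilon)$ with
$$\Phi(z)\le f_*+\delta-2\eta.\tag{2.2}$$
If $\delta>\Delta$, then (2.1) shows that an $\eta$-minimizer of $H_0$ will do.

Let $\delta\le\Delta$. Put $t_0=\sqrt{2(\Delta-\delta)}$ and $t=\sqrt{t_0^2+2\delta/n^2}$, so that $\delta_t=\delta-3\eta$. We have
$$\frac{\sqrt{2\delta}}n\le t\le t_0+\frac{\sqrt{2\delta}}n,\qquad t_0\le t\le\sqrt{2\Delta-\delta}<\varepsilon-r.$$
The function $R/S$ is Lipschitz on $[0,\sqrt{2\Delta-\delta}]$. Hence $(R(t)/S(t))^n=O(\Lambda(\delta)^n)$.

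*Localization.* Fix a minimizer $v$ of $f$. If $t\ge r$, set $\tilde q=0$ and note that $R(t)=\varepsilon$. If $t<r$, put $\zeta=\min\{R(t)/n,\ \eta/(L+r)\}$, and let $\tilde q$ be a $(\mu\zeta^2/2)$-minimizer of the function in Lemma 2.3(ii). Then $\|\tilde q-q\|\le\zeta$. Since $\Phi$ is $(L+r)$-Lipschitz, in both cases either $\tilde q$ satisfies (2.2), or
$$v\in B\big[\tilde q,(1+1/n)R(t)\big].\tag{2.3}$$

*Covering.* By (F2), cover the ball in (2.3) by $O(n^{5/2}\Lambda(\delta)^n)$ balls $B[z_i,S(t)]$. Discard those that miss $B$, so that $\|z_i\|\le2\varepsilon$. For each $i$, compute an $\eta$-minimizer $w_i$ of $H_{c_i}$ on $B$, where $c_i=\frac t{r+t}z_i$. If (2.3) holds, then Lemma 2.3(i) gives, for some $i$,
$$\Phi(w_i)\le H_{c_i}(w_i)\le H_{c_i}(v)+\eta\le f_*+\delta-2\eta .$$
So among $\tilde q$ and the $w_i$, a point with the least value of $\Phi$ satisfies (2.2).

In each use of (F1), the ratio of oscillation to accuracy is bounded by a polynomial in $n$. For $\tilde q$ this follows from $1/\mu\le r/t=O(n)$ and $1/\zeta=O(n^2)$. Each convex minimization therefore costs $O(n\log n)$ calls. □

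## 3 The Complexity Beyond the Convexity Radius

Our main result says that no method improves on the exponential rate of Theorem 2.4.

**Theorem 3.1.** *Let $\varepsilon>m/\rho$, $L\ge2\rho\varepsilon$, $0<\delta\le\Delta$ and $n\ge3$. Then*
$$\Lambda(\delta)^{n-2}-1\ \le\ N_n(\delta)\ \le\ C\,n^{7/2}(\log n)\,\Lambda(\delta)^n,$$
*with $C$ independent of $n$. In particular, $N_n(\delta)^{1/n}\to\Lambda(\delta)>1$ when $\delta<\Delta$. The lower bound also holds for randomized methods that succeed with probability at least $1/2$ on each $f\in\mathcal F_n$.*

We first isolate the standard hiding argument.

**Lemma 3.2.** *Let $g\in\mathcal F_n$, and let $g_u\in\mathcal F_n$ depend on a random parameter $u$. Suppose that $\min_Bg_u<\min_Bg-\delta$ for every $u$. Suppose also that, for each fixed $x$, the functions $g_u$ and $g$ coincide near $x$ with probability at least $1-\frac12\kappa^{2-n}$. If a randomized method makes at most $N$ calls and reaches accuracy $\delta$ on each $g_u$ with probability at least $1/2$, then $N\ge\kappa^{n-2}-1$.*

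*Proof.* Fix the random choices of the method and run it on $g$. This gives at most $N$ query points and one output in $B$, all independent of $u$. If $g_u=g$ near each of these points, then the run on $g_u$ is identical. Its output has value at least $\min_Bg>\min_Bg_u+\delta$, so the method fails. Averaging over $u$ and the random choices gives $\frac12\le\frac12(N+1)\kappa^{2-n}$. □

*Proof of Theorem 3.1.* The upper bound is Theorem 2.4. The lower bound is trivial for $\delta=\Delta$. So let $\delta<\delta'<\Delta$ and $t=\sqrt{2(\Delta-\delta')}$.

*Step 1: a family of regular functions.* For a compact convex set $K$ with $e\in K\subseteq B[0,1]$, put $\sigma_K(x)=\max_{\omega\in K}\langle\omega,x\rangle$ and
$$p_K(x):=\max\{\sigma_K(x)-r,\ r-x_1\},\qquad f_K(x):=\tfrac12\big(p_K(x)^2-\|x\|^2-r^2\big).$$
The function $p_K$ is convex and $1$-Lipschitz. It is nonnegative because $\sigma_K(x)\ge x_1$. Hence $f_K$ is $1$-weakly convex on $\mathbb R^n$, and every $\xi\in\partial f_K(x)$ satisfies $\|\xi+x\|\le p_K(x)$.

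If $p_K(x)=\sigma_K(x)-r$, then $p_K(x)\le\|x\|-r$, and so
$$r\le\|\xi\|\le2\|x\|-r.$$
Otherwise, near the point in question, $f_K(x)=-rx_1-\frac12\|x'\|^2$. Then $\|\xi\|^2=r^2+\|x'\|^2$. Thus (1.2) holds on all of $\mathbb R^n$, and $f_K$ is $2\varepsilon$-Lipschitz on $B$. So $f_K\in\mathcal F_n$.

*Step 2: planting a better point.* Let $g=f_K$ for $K=B[0,1]$. For this $K$ we have $p_K(x)\ge\big|\|x\|-r\big|$, whence
$$g(x)\ge-r\|x\|\ge-r\varepsilon\quad\text{on }B.$$
Let $u$ be uniform on the unit sphere of $e^\perp$, and put
$$b=(r-t)_+,\qquad v=be+R(t)u,\qquad K_u=\{\omega\in B[0,1]:\langle\omega,v\rangle\le r+t\}.$$
Then $\|v\|=\varepsilon$ and $e\in K_u$. Set $g_u=f_{K_u}$. Since $\sigma_{K_u}(v)\le r+t$ and $r-b\le t$, we have $p_{K_u}(v)\le t$. Therefore
$$g_u(v)\le\tfrac12(t^2-\varepsilon^2-r^2)=-r\varepsilon-\delta'<\min_Bg-\delta.$$

*Step 3: the planted point is hidden.* On $B(0,r)$ we have $p_K(x)=r-x_1$ for every $K$, so $g_u=g$ there. On the open set $\{x:\langle x,v\rangle<(r+t)\|x\|\}$ we have $x/\|x\|\in K_u$. There $\sigma_{K_u}(x)=\|x\|$, and again $g_u=g$.

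Fix $x\ne0$ and put $\omega=x/\|x\|$. If $g_u$ and $g$ do not coincide near $x$, then
$$b\omega_1+R(t)\langle\omega',u\rangle\ \ge\ r+t\ \ge\ b\omega_1+\sqrt{(r+t)^2-b^2}\,\|\omega'\|,$$
where the second inequality is Cauchy–Schwarz. The first inequality forces $\omega'\neq0$, because $b<r+t$. Consequently
$$\Big\langle\frac{\omega'}{\|\omega'\|},u\Big\rangle\ge c:=\frac{\sqrt{(r+t)^2-b^2}}{R(t)},\qquad\text{and}\qquad1-c^2=\frac{S(t)^2}{R(t)^2}.$$
By (F3), this event has probability at most $\frac12\Lambda(\delta')^{2-n}$. Apply Lemma 3.2 with $\kappa=\Lambda(\delta')$, and let $\delta'\downarrow\delta$. □

The functions $f_K$ are nonsmooth, as the setting of [11] allows. The threshold $\Delta$ persists in Polyak's $C^{1,1}$ setting. We do not claim that the base of the exponential in the next theorem is optimal.

**Theorem 3.3.** *Let $L\ge\rho\varepsilon$, $0<\delta<\Delta$ and $n\ge3$. Consider only those $f\in\mathcal F_n$ that are concave, have a $\rho$-Lipschitz gradient, and satisfy $\partial f/\partial x_1\equiv-m$. A randomized method that reaches accuracy $\delta$ on each of them with probability at least $1/2$ needs at least*
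$$\Big(\frac{\Delta+\delta}{2\sqrt{\Delta\delta}}\Big)^{n-2}-1$$
*calls.*

*Proof.* For a nonempty compact convex set $K\subseteq B\cap\{x_1=r\}$, let $P_K$ be the projection onto $K$, and put
$$h_K(x):=\tfrac12\big(d(x,K)^2-\|x\|^2\big)=\min_{y\in K}\big(\tfrac12\|y\|^2-\langle y,x\rangle\big).$$
This function is concave and $\nabla h_K=-P_K$. So it belongs to the stated class. Exchanging the two minima gives
$$\min_Bh_K=-\tfrac12\varepsilon^2+\tfrac12\min_{y\in K}(\varepsilon-\|y\|)^2.\tag{3.1}$$

Take $\theta\in(\delta/\Delta,1)$ and put
$$s_\pm=r+\tfrac12(1\pm\theta)(\varepsilon-r),\qquad b_\pm=\sqrt{s_\pm^2-r^2}.$$
Let $K_0=\{x:x_1=r,\ \|x'\|\le b_-\}$. With $u$ as before, let $v=re+b_+u$ and $K_u=\operatorname{co}(K_0\cup\{v\})$. By (3.1),
$$\min_Bh_{K_0}-\min_Bh_{K_u}=\tfrac12\big[(\varepsilon-s_-)^2-(\varepsilon-s_+)^2\big]=\theta\Delta>\delta.$$

We have $h_{K_u}(x)=h_{K_0}(x)$ whenever $\langle x-P_{K_0}x,\ v-P_{K_0}x\rangle\le0$. This holds on the two open sets $\{\|x'\|<b_-\}$ and $\{b_+\langle x',u\rangle<b_-\|x'\|\}$. Also
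$$\frac{b_-}{b_+}\ge\frac{s_--r}{s_+-r}=\frac{1-\theta}{1+\theta}.$$
By (F3), Lemma 3.2 applies with $\kappa=(1+\theta)/(2\sqrt\theta)$. Let $\theta\downarrow\delta/\Delta$. □

**Remark 3.4.** The functions in both proofs are weakly convex and regular on all of $\mathbb R^n$. The lower bounds remain valid if calls are allowed anywhere in $\mathbb R^n$ and each call reveals the germ of $f$.

The uniqueness of solutions on small balls [11, Lemma 4.4] also fails as soon as $\varepsilon>r$. By (3.1), every nonempty compact set $A\subseteq\{x:x_1=r,\ \|x\|=\varepsilon\}$ is the set of minimizers of $h_{\operatorname{co}A}$ on $B$.

## 4 Application: Local Programming with Constraints

Let $F:\mathbb R^n\rightrightarrows\mathbb R^d$ have closed graph, and assume the following.

**(A1)** On $B$, the multifunction $F$ has nonempty values, is $\rho$-weakly convex, and is $L$-Lipschitz for the Hausdorff distance.

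**(A2)** $\|x^*\|\ge m\|y^*\|$ whenever $x\in B(0,\varepsilon)$, $y\in F(x)$ and $x^*\in D^*F(x,y)(y^*)$.

Condition (A2) is the quantitative form of hypothesis (4.5) in [11].

**Lemma 4.1.** *Under (A1) and (A2), put $\varphi_y(x)=d(y,F(x))$. Then $\varphi_y(x)+\frac\rho2\|x\|^2$ is jointly convex on $B\times\mathbb R^d$. Moreover, $\varphi_y$ satisfies (1.2) at every $x\in B(0,\varepsilon)$ with $\varphi_y(x)>0$. In particular, $\varphi_y\in\mathcal F_n^+$.*

*Proof.* Joint convexity follows by applying the definition of weak convexity to nearest points. By (A1), $\varphi_y$ is $L$-Lipschitz.

Let $\varphi_y(x)>0$ and $\xi\in\partial\varphi_y(x)$. Let $w\in F(x)$ be nearest to $y$, and put $y^*=(w-y)/\|w-y\|$. As $(\tilde x,\tilde w)\to(x,w)$ in $\operatorname{gph}F$,
$$\begin{aligned}\langle\xi,\tilde x-x\rangle&\le\|\tilde w-y\|-\|w-y\|+o(\|\tilde x-x\|)\\&=\langle y^*,\tilde w-w\rangle+o(\|\tilde x-x\|+\|\tilde w-w\|).\end{aligned}$$
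Thus $\xi\in D^*F(x,w)(y^*)$, and (A2) gives $\|\xi\|\ge m$. □

We can now give $\Delta$ a geometric meaning.

**Proposition 4.2.** *Under (A1) and (A2),*
$$\operatorname{co}F(B)\subseteq F(B)+\Delta B[0,1].$$
*Already for $n=d=2$, the number $\Delta$ cannot be replaced by a smaller one depending only on $\rho,m,\varepsilon$.*

*Proof.* Let $y=\sum\lambda_iy_i$ be a convex combination, with $y_i\in F(z_i)$ and $z_i\in B$. Put $z=\sum\lambda_iz_i$. Joint convexity gives $\varphi_y(z)\le\frac\rho2(\varepsilon^2-\|z\|^2)$.

We may assume that $y\notin F(B)$. Then $\|z\|<\varepsilon$ and $\varphi_y\in\mathcal F_n$. Lemma 2.1, applied to $\varphi_y/\rho$, yields
$$\min_B\varphi_y\le\tfrac\rho2(\varepsilon^2-\|z\|^2)-m(\varepsilon-\|z\|)=\tfrac\rho2\big[(\varepsilon-r)^2-(\|z\|-r)^2\big]\le\Delta.$$

For sharpness, let $r<s<\varepsilon$ and $M>0$. Put
$$\psi(x)=\big(-\rho sx_1-\tfrac\rho2x_2^2,\ Mx_2\big),\qquad F(x)=\psi(x)+\mathbb R_+\times\{0\}.$$
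Condition (A1) holds for some $L$. As $M\to\infty$, $\|\psi'(x)^{-1}\|\to1/(\rho s)<1/m$ uniformly on $B$, so (A2) holds for large $M$.

The point $y=(-\frac\rho2(\varepsilon^2+s^2),0)$ is the midpoint of the two points $\psi(s,\pm\sqrt{\varepsilon^2-s^2})$. If $x\in B$ and $\varphi_y(x)\le\Delta$, then $|x_2|\le\Delta/M$, and hence
$$\varphi_y(x)\ge\tfrac\rho2(\varepsilon-s)^2-\tfrac\rho2(\Delta/M)^2.$$
Let $M\to\infty$ and then $s\downarrow r$. □

Now consider the local program of [11]:
$$\min f_0(x)\quad\text{subject to}\quad0\in G(x),\quad\|x\|\le\varepsilon.\tag{4.1}$$
We assume that $0\in G(0)$ and that $F(x):=[f_0(x),+\infty)\times G(x)$ satisfies (A1) and (A2). The number $d-1\ge0$ of constraints is arbitrary. Let $\alpha_*$ be the optimal value. A *$\delta$-solution* is a point $x\in B$ with $\varphi_{(\alpha_*,0)}(x)\le\delta$, that is,
$$(f_0(x)-\alpha_*)_+^2+d(0,G(x))^2\le\delta^2.$$
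The value $f_0(0)$ is given. An oracle call at $(x,y)$ returns $\varphi_y(x)$ and $\partial\varphi_y(x)$.

**Theorem 4.3.** *Let $L\ge2\rho\varepsilon$, $\delta>0$ and $n\ge3$. Let $\widehat N_n(\delta)$ be the least number of calls with which a deterministic method finds a $\delta$-solution of every such program. If $\delta>\Delta$, then $\widehat N_n(\delta)\le Cn$. If $\delta\le\Delta$, then*
$$\Lambda(\delta)^{n-2}-1\le\widehat N_n(\delta)\le C\,n^{7/2}(\log n)^2\Lambda(\delta)^n.$$
*The constant $C$ depends neither on $n$ nor on the number of constraints.*

*Proof.* For the lower bound, take $d=1$ and $F(x)=[f_K(x),+\infty)$, with $f_K$ as in the proof of Theorem 3.1. Conditions (A1) and (A2) hold, $f_K(0)=0$, and each oracle answer depends only on the germ of $f_K$. So that proof applies unchanged.

For the upper bound, let $\eta$ be as in Theorem 2.4. Given $\alpha\in\mathbb R$, apply that theorem to $\varphi_{(\alpha,0)}$, as Lemma 4.1 permits. Call $\alpha$ *accepted* if the output $x_\alpha$ satisfies $\varphi_{(\alpha,0)}(x_\alpha)\le\delta-\eta$. Every $\alpha\ge\alpha_*$ is accepted, since then $\min_B\varphi_{(\alpha,0)}=0$.

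By (A1), $\alpha_*\in[f_0(0)-L\varepsilon,\ f_0(0)]$. Bisect this interval, keeping a left end at most $\alpha_*$ and an accepted right end. After $O(\log(2+L\varepsilon/\eta))$ rounds we have an accepted $\alpha\le\alpha_*+\eta$. Then
$$\varphi_{(\alpha_*,0)}(x_\alpha)\le\varphi_{(\alpha,0)}(x_\alpha)+(\alpha-\alpha_*)_+\le\delta.\qquad\square$$

The same threshold appears when the data are given explicitly. Consider the programs
$$\begin{aligned}&\min\ f_0(x)=-mx_1-\frac\rho2\sum_{i\in I}x_i^2\\&\langle a_j,x\rangle\le0,\quad j=1,\dots,d-1,\qquad\|x\|\le\varepsilon,\end{aligned}\tag{4.2}$$
where $I\subseteq\{2,\dots,n\}$, $a_j\in\mathbb Q^n$ and $\langle a_j,e\rangle=-m$. These have the form (4.1), with $G(x)=\prod_j[\langle a_j,x\rangle,+\infty)$. Condition (A1) holds with $L$ depending on the instance. If $x^*\in D^*F(x,y)(y^*)$, then $y^*\ge0$ and $\langle x^*,e\rangle=-m\sum_jy_j^*$. So (A2) holds as well.

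For (4.2), accuracy $\Delta$ requires only one convex program. Minimize $f_0+\frac\rho2\|\cdot\|^2$ over the feasible set, and then move in the direction $e$ until the sphere is reached. The move preserves feasibility, and the computation in (2.1) bounds the error by $\Delta$.

To show that this is optimal, we use the hardness of Label Cover [2, 14]; see [7] for regular instances.

**(F4)** For every $\gamma\in(0,1)$ there is an integer $\ell$ for which the following problem is NP-hard. The input is a bipartite graph $(U,W,E)$, in which all vertices of $U$ have the same positive degree, and maps $\pi_{uw}:[\ell]\to[\ell]$ for $uw\in E$. A labelling $\chi:U\cup W\to[\ell]$ satisfies the edge $uw$ if $\pi_{uw}(\chi(u))=\chi(w)$. One must distinguish the case where some labelling satisfies all edges from the case where none satisfies more than a fraction $\gamma$.

Encoding two-prover games in quadratic programs is an idea of Bellare and Rogaway [3], and Brieden [4] proved that norm maximization over polytopes admits no constant-factor approximation unless P = NP. The proof below adapts this idea so that regularity holds everywhere.

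**Theorem 4.4.** *Fix positive rationals $\rho,m,\varepsilon,\delta$ with $\delta<\Delta$. Unless* P = NP, *no polynomial-time algorithm finds a $\delta$-solution of every program (4.2).*

*Proof.* Normalize to $\rho=1$ and $m=r$. Choose a rational $\beta>0$ such that
$$\beta^2<\varepsilon^2-r^2\qquad\text{and}\qquad\theta:=r^2+\tfrac12\beta^2-r\varepsilon-\delta>0.$$
This is possible because $\theta\to\Delta-\delta$ as $\beta^2\to\varepsilon^2-r^2$. Then choose $\gamma\in(0,1)$ with
$$\gamma\beta^2(\varepsilon+\delta/r)^2<2r^2\theta.\tag{4.3}$$

Take an instance of (F4). After replacing it by $|U|$ disjoint copies, we may assume that $|U|=\nu^2$ for an integer $\nu$. Put $c=\beta/(r\nu)$.

The variable is $x=(x_1,y,z)\in\mathbb R^n$, where $y=(y_{ua})$ is indexed by $U\times[\ell]$ and $z=(z_{va})$ by $(U\cup W)\times[\ell]$. Let $A$ be the least positive integer with $n\beta^2/A^2\le\varepsilon^2-r^2-\beta^2$. Define the linear forms
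$$p_{va}:=\frac{cx_1}{2\ell}+Az_{va}.$$
The objective is $f_0=-rx_1-\frac12\|y\|^2$. The constraints are
$$p_{va}\ge0,\qquad\sum_ap_{va}\le cx_1,\qquad\pm y_{ua}\le p_{ua},\qquad\pm y_{ua}\le p_{w,\pi_{uw}(a)},\tag{4.4}$$
for all $v\in U\cup W$, $uw\in E$ and $a\in[\ell]$. Each is homogeneous and holds strictly at $e$. So each can be scaled to the form required in (4.2). The construction takes polynomial time.

Suppose that $\chi$ satisfies all edges. Take $x_1=r$. Let $y_{ua}=\beta/\nu$ if $a=\chi(u)$, and $y_{ua}=0$ otherwise. Choose $z$ so that $p_{va}=\beta/\nu$ if $a=\chi(v)$, and $p_{va}=0$ otherwise. Then (4.4) holds, $\|y\|=\beta$ and $|z_{va}|\le\beta/A$. Hence $x\in B$ and $\alpha_*\le-r^2-\frac12\beta^2$. Every $\delta$-solution therefore has
$$f_0\le-r\varepsilon-\theta.$$

Suppose instead that no labelling satisfies more than a fraction $\gamma$ of the edges. We claim that (4.4) implies
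$$x_1\ge0\qquad\text{and}\qquad\|y\|^2\le\gamma\beta^2x_1^2/r^2.\tag{4.5}$$
The first assertion is clear, and $x_1=0$ forces $y=0$. If $x_1>0$, label the vertices independently, giving $v$ the label $a$ with probability at least $p_{va}/(cx_1)$. The edge $uw$ is satisfied with probability at least
$$\frac1{(cx_1)^2}\sum_ap_{ua}\,p_{w,\pi_{uw}(a)}\ \ge\ \frac1{(cx_1)^2}\sum_ay_{ua}^2.$$
Averaging over the edges gives $\|y\|^2/(\nu cx_1)^2\le\gamma$, which is (4.5).

A $\delta$-solution $x$ has $\langle a_j,x\rangle\le\delta$ for all $j$. Hence $x+(\delta/r)e$ satisfies (4.4), and it has the same component $y$. By (4.5) and (4.3), $\frac12\|y\|^2<\theta$. Thus
$$f_0(x)>-r\varepsilon-\theta.$$
The value of $f_0$ at any $\delta$-solution therefore distinguishes the two cases of (F4). □

## References

[1] I.P. Androulakis, C.D. Maranas and C.A. Floudas, αBB: a global optimization method for general constrained nonconvex problems, *J. Global Optim.* 7 (1995) 337–363.

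[2] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM* 45 (1998) 501–555.

[3] M. Bellare and P. Rogaway, The complexity of approximating a nonlinear program, *Math. Program.* 69 (1995) 429–441.

[4] A. Brieden, Geometric optimization problems likely not contained in APX, *Discrete Comput. Geom.* 28 (2002) 201–209.

[5] S. Bubeck, Convex optimization: algorithms and complexity, *Found. Trends Mach. Learn.* 8 (2015) 231–357.

[6] A. Dymarsky, Convexity of a small ball under quadratic map, arXiv:1410.1553, 2014.

[7] U. Feige, A threshold of ln n for approximating set cover, *J. ACM* 45 (1998) 634–652.

[8] G. Kornowski and O. Shamir, Oracle complexity in nonsmooth nonconvex optimization, *J. Mach. Learn. Res.* 23 (2022); arXiv:2104.06763.

[9] J. Li and S. Pan, Optimal oracle complexity for weakly convex optimization, arXiv:2608.03246, 2026.

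[10] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[11] H.V. Ngai and D.N. Han, The convexity principle for set-valued mappings and application to local programming, *Pac. J. Optim.* 20 (2024) 589–600.

[12] B.T. Polyak, Local programming, *Comput. Math. Math. Phys.* 41 (2001) 1259–1266.

[13] B.T. Polyak, Convexity of nonlinear image of a small ball with applications to optimization, *Set-Valued Anal.* 9 (2001) 159–168.

[14] R. Raz, A parallel repetition theorem, *SIAM J. Comput.* 27 (1998) 763–803.

[15] C.A. Rogers, Covering a sphere with spheres, *Mathematika* 10 (1963) 157–164.

[16] Q. Shi and X. Wang, Lower bounds for feasibility and stationarity in first-order nonconvex constrained optimization, preprint, Optimization Online, 2026.

[17] A. Uderzo, Convexity of the images of small balls through nonconvex multifunctions, *Nonlinear Anal.* 128 (2015) 348–364.
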